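# Recognizing firm-worker hypergraphs that guarantee stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm-worker hypergraph guarantees stability if every market with this hypergraph has a stable matching. With transferable utilities these are the normal hypergraphs, which can be recognized in polynomial time. We show that in discrete many-to-one matching the recognition problem is $\Pi_2^p$-complete, even if all edges have the same (unbounded) size and deleting one edge makes the hypergraph normal. Hence, unless NP = coNP, Huang's odd-cycle condition cannot be improved to a necessary and sufficient condition whose failure, or whose satisfaction, has efficiently checkable certificates. Normality remains the exact condition when firms hire at most two workers and no firm has nested teams.

## 1 Introduction

A many-to-one market may have no stable matching when firms regard some workers as complements. One remedy is to restrict each firm's preference separately, as the substitutes conditions of Kelso and Crawford (1982) and Roth and Sotomayor (1990) do. Another is to restrict how the teams wanted by different firms overlap. Huang (2022) recorded these overlaps in a **firm-worker hypergraph**, which has an edge for each firm and each team it might employ. That paper proved that a stable matching exists, with or without transfers, if the hypergraph is balanced, that is, if it has no nontrivial odd-length cycle.

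Say that a hypergraph **guarantees stability** if every market with this hypergraph has a stable matching. Huang considered whether only balanced hypergraphs do so, and gave a counterexample. This leaves the exact condition open. With transfers, classical results show that it is *normality*, a weakening of balancedness that can be tested in polynomial time. Normality is also sufficient without transfers, so one might expect the two frameworks to have the same answer.

They do not. Suppose two firms can employ the following teams.

$$f_1:\ \{w_1,w_2,w_3\}\qquad\qquad f_2:\ \{w_1,w_2\},\ \{w_1,w_3\},\ \{w_2,w_3\}\tag{1.1}$$

First allow transfers, and let every team produce 1. Only one team can form, so payoffs sum to at most 1. Stability requires each of the four edges to receive at least 1. This is impossible, because no agent lies in more than three edges.

Now rule out transfers. The only case that needs an argument is the one in which all workers accept $f_1$ and both members of some pair accept $f_2$. Let $P$ be the favorite of $f_2$ among such pairs. If a member of $P$ prefers $f_2$ to $f_1$, matching $P$ with $f_2$ is stable. Otherwise every pair contains a worker who prefers $f_1$, and matching all workers with $f_1$ is stable. So (1.1) guarantees stability without transfers, although it is not normal. The reason is that workers rank firms and not teams.

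This paper shows that the same feature makes the exact condition intractable. Deciding whether a hypergraph guarantees stability in discrete matching is $\Pi_2^p$-complete (Theorem 1). This holds even when all teams have the same size, so that the hypergraph places no restriction on how a firm ranks them, and even when deleting a single edge leaves a normal hypergraph. It also holds when the firms' preferences are given and only the workers' preferences vary.

The theorem limits every attempt to improve Huang's result. Unless NP = coNP, no list of efficiently checkable obstructions gives the exact condition, and neither does any efficiently checkable certificate of existence (Corollary 1). We also show that Huang's refinement of balancedness is already coNP-complete to test (Proposition 3). On the positive side, normality is exact when teams have at most two workers and no firm has nested teams (Proposition 2).

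Our hard instances have large teams, and they are close to normal but not close to balanced. We do not settle the complexity when all teams have a fixed size of at least three, or when deleting one edge leaves a balanced hypergraph.

### 1.1 Related literature

Kaneko and Wooders (1982) and Le Breton, Owen and Weber (1992) studied families of coalitions for which the core is always nonempty. Boros, Gurvich and Vasin (1997) identified these families with the normal hypergraphs of Lovász (1972). Proposition 1 below restates this known result for firms and workers. Normality also suffices for stable hypergraph matching (Aharoni and Fleiner, 2003; Biró and Fleiner, 2016), which covers discrete matching by the reduction of Kominers (2010).

Huang (2023a, 2023b) gave further sufficient conditions for discrete matching, namely total unimodularity and concavity. Bando and Hirai (2021) characterized the venture structures that guarantee stability in multilateral matching. We know of no earlier lower bound for the characterization problem in discrete many-to-one matching.

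Earlier hardness results concern one given market or digraph. Existence of a stable matching is NP-complete with couples (Ronn, 1990) and $\Sigma_2^p$-complete with diversity constraints (Chen, Ganian and Hamm, 2020). Csáji (2026) showed that finding a stable matching in a balanced or normal hypergraph is PPAD-complete. Andres and Hochstättler (2015) proved hardness results for kernels in digraphs related to perfect graphs. In our problem the preferences are not part of the input, so a reduction must control all of them through the hypergraph.

We use two known tools. One is the correspondence between stable matchings and kernels (Maffray, 1992), combined with the theorem of Boros and Gurvich (1996). The other is the standard encoding of a formula in which literals defeat clauses and clauses defeat a test vertex (Dimopoulos and Torres, 1996). The new ingredient is the way of enforcing this encoding.

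### 1.2 A cycle that fixes the workers' preferences

Our hypergraphs contain a family of pairwise intersecting edges with no common agent, which we call the *frame*. The frame is the only obstacle to normality. A market can therefore be unstable only if the frame edges block one another around a cycle.

Each worker shared between firms belongs to all frame edges but one, so such a cycle determines how she ranks the firms. Her ranking then applies to the other teams of the same firms. Apart from some deliberate exceptions, these teams cannot be made unacceptable without breaking the cycle, because their workers also belong to the frame. We arrange them so that they form a stable matching exactly when a formula can be satisfied. The exceptions play the role of the universally quantified variables.

## 2 Matching with transferable utilities

There are finite sets $F$ of firms and $W$ of workers. A firm-worker hypergraph $H$ has vertex set $F\cup W$. Each edge consists of one firm and a nonempty set of workers, called its **team**. We write $f(A)$ for the firm of edge $A$. In computational problems $H$ is given by its list of edges.

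The **line graph** of $H$ has the edges of $H$ as vertices, two of them being adjacent if they intersect. A **clique** is a family of pairwise intersecting edges. The hypergraph is **Helly** if every clique has a common vertex. It is **normal** if it is Helly and its line graph is perfect.

By Lovász (1972), $H$ is normal if and only if the polytope

$$P(H)=\Big\{\delta\ge 0\ \Big|\ \sum_{A\ni i}\delta_A\le 1\text{ for all }i\in F\cup W\Big\}$$

is integral. Balanced hypergraphs are normal. Both the Helly property (Berge, 1989) and perfection (Chudnovsky et al., 2005, 2006) can be tested in polynomial time.

In a market with transferable utilities, each firm assigns real values to its acceptable teams, which define the edges. Each worker assigns real values to her acceptable firms, and utilities are quasilinear in wages. A matching with wages is stable if it is individually rational and no firm and team can all gain by renegotiating.

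**Proposition 1** (known). *A firm-worker hypergraph guarantees stability with transferable utilities if and only if it is normal.*

*Proof.* Consider the face of $P(H)$ on which $\delta_A=0$ whenever a worker of $A$ finds $f(A)$ unacceptable. By linear programming duality, a stable matching exists if and only if total surplus is maximized over this face at an integral point (Huang, 2022, proof of Theorem 1). If $P(H)$ is integral, so are its faces.

Otherwise some fractional vertex is the unique maximizer of a linear function. Take the coefficients of this function as the firms' values, and let the workers accept every firm and care only about wages. This market has no stable matching. ∎

## 3 Discrete matching

Each worker $w$ has a strict preference $\succ_w$ over $F\cup\{ø\}$, and she **accepts** $f$ if $f\succ_w ø$. Each firm $f$ has a strict preference $\succ_f$ over sets of workers, and $\mathrm{Ch}_f(S)$ denotes its favorite subset of $S$. A nonempty set $S$ is **satisfactory** to $f$ if $\mathrm{Ch}_f(S)=S$. The hypergraph of the market has an edge $\{f\}\cup S$ for every set $S$ that is satisfactory to $f$.

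A matching $\mu$ assigns each worker to a firm or to $ø$. It is **individually rational** if every employed worker accepts her firm and $\mathrm{Ch}_f(\mu(f))=\mu(f)$ for all $f$. A pair $(f,S)$ **blocks** $\mu$ if $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$. A matching is **stable** if it is individually rational and not blocked.

**Theorem 1.** *Deciding whether a firm-worker hypergraph guarantees stability in discrete matching is $\Pi_2^p$-complete. It remains so for hypergraphs in which*

*(i) all edges have the same size,*

*(ii) the line graph is perfect, and*

*(iii) deleting one suitable edge leaves a normal hypergraph.*

*It is also $\Pi_2^p$-complete to decide whether a profile of firms' preferences, given by ranked lists of acceptable sets, admits a stable matching for all preferences of the workers. This holds even if its hypergraph satisfies (i)–(iii).*

We first translate stability into the language of digraphs. Fix a market, and call an edge **viable** if all its workers accept its firm. For distinct viable edges $A$ and $B$, say that $A$ **beats** $B$ in either of the following cases.

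- The edges have the same firm, and it prefers the team of $A$.
- The edges have different firms, and some worker in $A\cap B$ prefers $f(A)$ to $f(B)$.

Let $D$ be the digraph on the viable edges with an arc $A\to B$ whenever $A$ beats $B$. Two viable edges are joined by at least one arc exactly when they intersect. A **kernel** is a set $K$ of pairwise disjoint viable edges such that every other viable edge is beaten by a member of $K$.

**Lemma 1.** *The stable matchings are the kernels of $D$.*

*Proof.* The individually rational matchings are the sets $K$ of pairwise disjoint viable edges. If $(f,S)$ blocks such a matching, then so does $(f,\mathrm{Ch}_f(S))$, and this pair forms a viable edge. A viable edge outside $K$ fails to block exactly when its firm has a better team or one of its workers has a better firm. This says that a member of $K$ beats it. ∎

An arc is **one-way** if its reverse is absent, and a **one-way cycle** is a directed cycle of one-way arcs. If $A\to B$ is one-way, every worker of $A\cap B$ weakly prefers $f(A)$ to $f(B)$. This gives the following observation.

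> **(3.1)** A worker who belongs to every edge of a directed path of one-way arcs from $A$ to $B$ weakly prefers $f(A)$ to $f(B)$.

In particular, the edges of a one-way cycle have no common vertex. A common worker would force all of them to have the same firm, and a firm's ranking has no cycles. We use the following result.

**Theorem** (Boros and Gurvich, 1996). *Consider a digraph, possibly with arcs in both directions between two vertices. If its underlying graph is perfect and no clique contains a one-way cycle, then it has a kernel.*

It follows that normal hypergraphs guarantee stability in discrete matching.

We now describe the hypergraphs that prove Theorem 1. Let

$$\Phi=\forall X\,\exists Y\,\varphi(X,Y),$$

where $\varphi$ is in conjunctive normal form. Deciding whether $\Phi$ is true is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). We may assume that there is at least one variable, that the clauses are distinct, and that no clause contains complementary literals.

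**Firms and edges.** The hypergraph $H_\Phi$ has the firms and edges in the following table. The teams are specified afterwards.

| Firm | Edges |
|---|---|
| $f_0$ | two frame edges; a clause edge for each clause; the test edge $t$ |
| $f=f_x$, for $x\in X$ | two frame edges; a guard $z_f$; literal edges $r_x$ and $r_{\bar x}$ |
| $f=f_\ell$, for $\ell\in\{y,\bar y\}$ and $y\in Y$ | two frame edges; a guard $z_f$; a literal edge $r_\ell$ |
| a companion of each firm $f$ in the two preceding rows | one frame edge $k_f$ |

The firms in the second and third rows are **literal firms**. The set $\mathcal F$ of all frame edges is the **frame**. The test, clause and literal edges are **logical edges**. We define the following **groups** of logical edges:

- $Q_0$ consists of $t$ and all clause edges.
- For each literal $\ell$, the group $Q_\ell$ consists of $r_\ell$ and the edges of the clauses that contain $\ell$.
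- For each variable $v$, the group $R_v$ consists of $r_v$ and $r_{\bar v}$.

**Workers.** There are four types of workers.

**(W1)** For each group $Q$ and each $A\in\mathcal F$, worker $w(Q,A)$ belongs to exactly the edges in $Q\cup(\mathcal F\setminus\{A\})$.

**(W2)** For each literal firm $f$, whose variable is $v$, there are two workers. Worker $u_f$ belongs to exactly the edges in $\{z_f,t\}\cup(\mathcal F\setminus\{k_f\})$. Worker $u'_f$ belongs to exactly the edges in $\{z_f,r_v,r_{\bar v}\}\cup(\mathcal F\setminus\{k_f\})$.

**(W3)** For each $x\in X$, worker $s_x$ belongs only to $r_x$.

**(W4)** Let $\sigma$ be the largest team size so far. Fill each frame edge up to $2\sigma$ workers with new workers, distinct for distinct frame edges. Each frame edge receives at least $\sigma$ of them. Then fill each remaining edge up to $2\sigma$ workers, using new workers from the two frame edges of its own firm.

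The construction takes polynomial time, and every team has $2\sigma$ workers. No team contains another team of the same firm, so a firm may rank its teams in any order. In the **reference profile**, each firm ranks its teams in the order of the table, with the clause edges in any order, and finds all other nonempty sets unacceptable.

The next three lemmas are proved in Section 5.1.

**Lemma 2.** *The line graph of $H_\Phi$ is perfect, and every clique that omits a frame edge has a common worker. Hence deleting any frame edge leaves a normal hypergraph.*

**Lemma 3.** *If $\Phi$ is true, then $H_\Phi$ guarantees stability.*

**Lemma 4.** *For each truth assignment $\alpha$ to $X$, one can construct in polynomial time workers' preferences with the following property. Under these preferences and the reference profile, every stable matching yields an extension of $\alpha$ that satisfies $\varphi$.*

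*Proof of Theorem 1.* By Lemma 1, a market matters only through the workers' preferences and the firms' rankings of their teams. The rankings that can occur with a given hypergraph are those that put each team above the firm's teams properly contained in it. These data have polynomial size, and a proposed kernel can be checked in polynomial time. So both problems are in $\Pi_2^p$.

The hypergraph $H_\Phi$ satisfies (i) by construction, and (ii) and (iii) by Lemma 2. If $\Phi$ is true, every market with this hypergraph has a stable matching by Lemma 3. If $\Phi$ is false, some $\alpha$ has no satisfying extension. Lemma 4 then gives workers' preferences under which the reference profile has no stable matching. This proves both hardness statements. ∎

Normality is nevertheless necessary in a natural class of markets with small teams.

**Proposition 2.** *Suppose every team has at most two workers and no firm has one team contained in another. Then the hypergraph guarantees stability in discrete matching if and only if it is normal.*

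The proof is in Section 5.2. Neither hypothesis can be dropped. Hypergraph (1.1) has a single team of three workers. Example 3 of Huang (2022) has nested teams of at most two workers, and its hypergraph guarantees stability without being normal.

## 4 Application

We apply Theorem 1 to the search for weaker existence conditions. Call a certificate *efficient* if it has polynomial size and can be verified in polynomial time. A nontrivial odd-length cycle is an efficient certificate that balancedness fails. A technology roadmap of polynomial size, as in Huang (2022), is an efficient certificate that stability is guaranteed.

**Corollary 1.** *The following statements hold in discrete matching.*

*(a) Unless NP = coNP, neither the hypergraphs that guarantee stability nor those that fail to do so all have efficient certificates. The same is true for profiles of firms' preferences.*

*(b) The hypergraphs that guarantee stability cannot be characterized by forbidding subfamilies of edges, even when all edges have the same size.*

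*(c) Unless P = NP, no polynomial-time algorithm finds a stable matching in every market whose hypergraph guarantees stability and satisfies (i)–(iii).*

*Proof.* (a) If a $\Pi_2^p$-complete problem lies in NP or in coNP, then NP = coNP.

(b) Take any true $\Phi$, so that $H_\Phi$ guarantees stability. Its frame edges alone do not. They pairwise intersect, and under the preferences of Lemma 4 they form a one-way cycle (fact (A) in Section 5.1). So no single frame edge is a kernel.

(c) Take $X=\emptyset$ and consider the market of Lemma 4. If $\varphi$ is satisfiable, the hypergraph guarantees stability, and any stable matching yields a satisfying assignment. Running the algorithm within its time bound and checking the output would therefore decide satisfiability. ∎

Part (b) needs no complexity assumption. Part (c) contrasts with normal hypergraphs, for which the search problem lies in PPAD (Csáji, 2026).

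Huang (2022, Proposition 1) also gave a refined condition that uses the firms' choice functions. A cycle of a hypergraph is a cyclic alternating sequence of distinct vertices and distinct edges, in which each edge contains the vertices before and after it. It is a *nontrivial odd-length cycle* if it has an odd number, at least three, of edges and each contains exactly two of its vertices. Call such a cycle **dangerous** if

$$\mathrm{Ch}_f(S\cup S')\in\{S,S'\}$$

whenever $\{f\}\cup S$ and $\{f\}\cup S'$ are both on it. Huang proved that a stable matching exists if there is no dangerous cycle. This first step beyond balancedness already loses the polynomial-time test, unless P = NP.

**Proposition 3.** *Deciding whether a profile of firms' preferences has no dangerous cycle is coNP-complete. This holds even if each firm has at most three acceptable sets, each with at most three workers.*

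The proof is in Section 5.3.

## 5 Appendix

### 5.1 Proofs of Lemmas 2–4

We first check that the edges of each firm have distinct teams.

- Worker $w(Q,A)$ separates the frame edge $A$ from the other frame edges and from the members of $Q$.
- Guards are the only edges with no worker of type (W1).
- Worker $u_f$ separates $t$ from the clause edges.
- The workers $w(Q_\ell,A)$ separate the remaining pairs.

Each worker of type (W3) or (W4) belongs to the edges of only one firm. The intersections between edges are therefore as follows.

- A frame edge meets every other edge, except that $k_f$ does not meet $z_f$.
- Two logical edges meet exactly when they lie in a common group.
- Outside the frame, the guard $z_f$ of a firm with variable $v$ meets exactly $t$, $r_v$ and $r_{\bar v}$.

*Proof of Lemma 2.* Consider a clique that contains a guard $z_f$. It omits $k_f$, and it cannot contain both $t$ and a literal edge. So $u_f$ or $u'_f$ belongs to all its edges.

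Now consider a clique with no guard. Its logical edges lie in one group $Q$. Indeed, they lie in $Q_0$ if there is no literal edge among them, in $Q_\ell$ if $r_\ell$ is the only one, and in some $R_v$ if there are two. The last case uses that no clause contains complementary literals. If the clique omits $A\in\mathcal F$, then $w(Q,A)$ belongs to all its edges.

Let $G$ be the line graph. Bipartite graphs are perfect. Perfection is preserved by complementation, by adding an isolated or pendant vertex, by adding a vertex with the same neighbors as an existing one, and by gluing two graphs along a clique (Lovász, 1972; Schrijver, 2003).

In the complement of $G$, every frame edge is an isolated or pendant vertex. So it suffices to show that $G-\mathcal F$ is perfect. This graph is obtained by gluing one piece for each variable $v$ along the clique $Q_0$. The piece for $v$ consists of $Q_0$, the edges $r_v$ and $r_{\bar v}$, and one or two guards.

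With one guard $z$, the piece is covered by the two cliques $Q_0$ and $\{r_v,r_{\bar v},z\}$, so its complement is bipartite. A second guard has the same neighbors as the first. Thus every piece is perfect, and so is $G$. ∎

*Proof of Lemma 3.* Fix any market with hypergraph $H_\Phi$, and let $D$ be its digraph. The underlying graph of $D$ is an induced subgraph of $G$, so it is perfect. If no clique contains a one-way cycle, the Boros–Gurvich theorem gives a kernel. Otherwise let $Z$ be a shortest one-way cycle that lies in a clique.

*Step 1: $Z$ consists exactly of the frame edges, and two frame edges of the same firm are consecutive on $Z$.*

Suppose $A$ and $B$ are edges of one firm on $Z$, and the firm prefers $A$. Then $A\to B$ is a one-way arc. So $B$ immediately follows $A$ on $Z$, since otherwise this arc would shorten the cycle. It follows that $Z$ has at most two edges of each firm.

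By (3.1), the edges of $Z$ have no common worker. By Lemma 2, $Z$ therefore contains the whole frame. Companions have no other edges, and every other firm already has two frame edges on $Z$. This proves Step 1.

If a firm has two frame edges, we call them *first* and *second* according to their order on $Z$. For $A\in\mathcal F$, let $Z-A$ be the directed path that remains when $A$ is removed from $Z$. By (3.1), a worker who belongs to all frame edges except $A$ ranks the firms on this path in the order in which they occur.

*Step 2: every edge is viable, except possibly the edges $r_x$ with $x\in X$.*

The frame edges are viable because they are vertices of $D$. Consider any other edge, with firm $f$. Each of its workers of type (W1), (W2) or (W4) belongs to a frame edge of $f$, and hence accepts $f$. The only remaining workers are the $s_x$.

*Step 3: if some $k_f$ does not immediately follow the second frame edge of $f$, then $D$ has a kernel.*

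Let $P$ be the predecessor of $k_f$ on $Z$. Then $f(P)\ne f$, because the first frame edge of $f$ is followed by the second. Worker $u_f$ belongs to every edge of the path $Z-k_f$. This path contains the frame edges of $f$ and ends at $P$. So she prefers $f$ to $f(P)$, and $z_f$ beats $P$.

Let $D'$ be obtained from $D$ by adding the arc $k_f\to P$. It has the same underlying graph as $D$. We claim that no clique of $D'$ contains a one-way cycle.

Every one-way arc of $D'$ is one-way in $D$, and arcs between edges of the same firm remain one-way. So the argument of Step 1 applies to $D'$. It shows that a shortest such cycle would consist exactly of the frame edges, and would thus enter $k_f$ by a one-way arc from a frame edge.

However, $k_f$ has an arc to every other frame edge in $D'$. The arc to $P$ was added. The others come from worker $w(Q_0,P)$, whose path $Z-P$ starts at $k_f$, so that she ranks the companion of $f$ first. This proves the claim, and $D'$ has a kernel $K$.

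If $k_f\notin K$, the added arc is not used, and $K$ is a kernel of $D$. Suppose $k_f\in K$. Every other edge that meets $z_f$ also meets $k_f$ and is distinct from it, so no such edge is in $K$. Since $z_f$ is viable, it must be in $K$. As $z_f$ beats $P$, the added arc is again unnecessary.

*Step 4: if every $k_f$ immediately follows the second frame edge of $f$, then $D$ has a kernel.*

We record two consequences of the workers' rankings.

First, the path $Z-k_f$ now ends at an edge of $f$. So $u_f$ prefers $f_0$ to $f$, and **$t$ beats every guard**.

Second, let $B$ be a viable logical edge in a group $Q$, and let $A$ be the first frame edge of $f(B)$. The path $Z-A$ starts at the second frame edge of $f(B)$ and visits every firm. So $w(Q,A)$ ranks $f(B)$ first. Hence **$B$ beats every viable edge in $\mathcal F\cup Q$ that belongs to another firm**.

Declare $x\in X$ true if $r_x$ is viable and $f_x$ prefers $r_x$ to $r_{\bar x}$. Declare it false otherwise. Since $\Phi$ is true, this assignment extends to one that satisfies $\varphi$. Put

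$$K=\{t\}\cup\{r_\ell\mid \ell\text{ is true}\}.$$

These edges are viable and pairwise disjoint. Every other viable edge is beaten by one of them:

- A frame edge is beaten because $K$ contains logical edges of at least two firms.
- A guard is beaten by $t$.
- A clause edge is beaten by $r_\ell$ for a true literal $\ell$ of the clause, through the group $Q_\ell$.
- The false literal edge of $y\in Y$ is beaten by the true one, through the group $R_y$.
- The false literal edge of $x\in X$, if viable, is beaten by the true one through the ranking of $f_x$.

Thus $K$ is a kernel. In every case Lemma 1 gives a stable matching. ∎

*Proof of Lemma 4.* Arrange the frame in a cycle $Z$ as follows. Begin with the two frame edges of $f_0$. Then, for each literal firm $f$ in turn, list its two frame edges followed by $k_f$. The two frame edges of a firm appear in the order of the reference profile.

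Each worker of type (W1) or (W2) misses exactly one frame edge $A$. She accepts exactly the firms on the path $Z-A$, and ranks them in the order in which they occur. Workers of type (W4) accept only their own firm. Worker $s_x$ accepts only $f_x$ if $\alpha$ makes $x$ true, and accepts no firm otherwise.

All edges are then viable, except for the edges $r_x$ with $x$ false. We use two facts.

**(A)** Each edge of $Z$ beats its successor, and this arc is one-way. If the two edges have the same firm, this follows from the reference profile. Otherwise they are consecutive on the path of each common worker, so she prefers the firm of the earlier edge.

**(B)** No guard beats a frame edge. The guard $z_f$ is ranked below the frame edges of $f$. It shares only $u_f$ and $u'_f$ with edges of other firms, and both rank $f$ last among their acceptable firms.

Let $K$ be a kernel. Suppose it contains a frame edge $A$. By (A), the predecessor of $A$ must be beaten by another member of $K$. That member is disjoint from $A$, so it is a guard, contradicting (B). Hence $K$ contains no frame edge.

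Some member of $K$ beats the first frame edge of $f_0$. It is not a guard, by (B). It is not an edge of $f_0$, by the reference profile. So it is a literal edge $r_\ell$, say of firm $f$.

The guard $z_f$ meets $r_\ell$, so it is outside $K$ and is beaten by a member of $K$. Outside the frame it meets only $t$, $r_\ell$ and $r_{\bar\ell}$. The edge $r_\ell$ is ranked below $z_f$. The edge $r_{\bar\ell}$ is not in $K$, because it meets $r_\ell$. Hence $t\in K$.

It follows that no clause edge is in $K$. Each clause edge is ranked above $t$, so it must be beaten by a literal edge in $K$. Therefore the set

$$L=\{\ell\mid r_\ell\in K\}$$

contains a literal of every clause. It contains no complementary pair, because $r_v$ meets $r_{\bar v}$.

It remains to check that $L$ agrees with $\alpha$. If $x$ is false, then $r_x$ is not viable, so $x\notin L$. If $x$ is true, suppose $\bar x\in L$. The viable edge $r_x$ must then be beaten by a member of $K$. It meets only frame edges, clause edges, $z_{f_x}$ and $r_{\bar x}$. Of these, only $r_{\bar x}$ is in $K$, and it is ranked below $r_x$. This is a contradiction.

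Thus $\alpha$ and $L$ extend to a common assignment, and this assignment satisfies $\varphi$. ∎

### 5.2 On Proposition 2 and teams of two

Sufficiency was noted in Section 3. For necessity, suppose $H$ guarantees stability. Since no firm has nested teams, each firm may rank its teams in any order.

We first show that there are no edges $E_1,\dots,E_n$, with $n\ge3$ odd, such that cyclically consecutive edges intersect, all other pairs are disjoint, and no vertex lies in three of them.

Suppose there are, and define preferences as follows. Each worker accepts exactly the firms of the edges $E_i$ that contain her. If she belongs to $E_i$ and $E_{i+1}$, and these have different firms, she prefers $f(E_i)$. Each firm ranks its edges among the $E_i$ at the top, with $E_i$ above $E_{i+1}$ if it has both. The $E_i$ then induce a one-way cycle of odd length in $D$, with no other arcs between them.

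Let $B$ be any other viable edge, with firm $f$. Its team is covered by the edges of $f$ among the $E_i$. As teams are not nested, $f$ has two such edges, say $E_i$ and $E_{i+1}$. Every worker of $E_{i+1}$ ranks $f$ first, so only $E_i$ beats $E_{i+1}$. Hence every kernel contains $E_i$ or $E_{i+1}$, and so omits $B$.

A kernel of $D$ would therefore be a kernel of a directed odd cycle, which is impossible. This proves the claim. It follows that the line graph has no induced odd cycle of length at least five, and that every clique of three edges has a common vertex.

Next we show that $H$ is Helly. A minimal clique without a common vertex has $n\ge4$ edges. By minimality there are distinct vertices $v_1,\dots,v_n$ such that $v_j$ lies in all these edges except the $j$th. Edges have at most three vertices, so $n=4$ and each edge consists of three of the $v_j$. Any two of the $v_j$ lie in a common edge, so at most one is a firm. Then some edge has no firm, a contradiction.

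Finally, suppose the line graph is not perfect. By the strong perfect graph theorem (Chudnovsky et al., 2006), it contains an induced complement of an odd cycle on $n\ge7$ vertices. Each maximal clique of this subgraph has a common vertex in $H$, and different maximal cliques have different common vertices.

The maximal cliques through a given edge correspond to the maximal independent sets of a path on $n-3$ vertices. There are three of these when $n=7$, and more than three when $n\ge9$. Since an edge has at most three vertices, $n=7$, and each vertex of these seven edges is the common vertex of a maximal clique. All these maximal cliques have size three. The firms therefore partition seven edges into triples, which is impossible.

Thus $H$ is normal. ∎

### 5.3 On Proposition 3 and forbidden pairs

A dangerous cycle can be checked in polynomial time, so the problem is in coNP. For hardness we adapt the forbidden-pairs idea of Gabow, Maheshwari and Osterweil (1976).

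Take a 3-CNF formula with $m$ clauses. By repeating clauses we may assume that $m\ge3$ is odd. Introduce workers $a_1,\dots,a_m$, with indices modulo $m$. For each occurrence of a literal in clause $i$, join $a_i$ to $a_{i+1}$ by a path of $3m$ links through new workers. Call the resulting graph $J$.

For each pair of complementary occurrences, reserve one link on each of their two paths, using no link twice. If these links are $\{u,u'\}$ and $\{v,v'\}$, add two new workers $p,p'$ and a firm with the preference

$$\{p,p'\}\succ\{u,u',p\}\succ\{v,v',p'\}\succ\emptyset .$$

Every unreserved link is the only acceptable set of a firm of its own. All the listed sets are satisfactory.

A dangerous cycle cannot contain both three-worker teams of a firm, because the firm chooses $\{p,p'\}$ from their union. It cannot contain the edge with team $\{p,p'\}$ either, since the two neighbors of that edge on the cycle would be those three-worker teams. So it contains at most one edge of each firm, and all its vertices lie in $J$.

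Dangerous cycles therefore correspond to the odd cycles of $J$ that contain no reserved pair of links. Conversely, each such cycle of $J$ is dangerous, because it uses at most one edge of each firm and each of its edges contains exactly two of its vertices.

A cycle of $J$ either consists of two paths of one clause and has even length, or uses one path of every clause and has odd length $3m^2$. Hence a dangerous cycle exists exactly when one can choose a literal from every clause with no two complementary, that is, when the formula is satisfiable. ∎

## References

Aharoni, R. and T. Fleiner (2003). On a lemma of Scarf. *Journal of Combinatorial Theory B* 87, 72–80.

Andres, S. D. and W. Hochstättler (2015). Perfect digraphs. *Journal of Graph Theory* 79, 21–29.

Bando, K. and T. Hirai (2021). Stability and venture structures in multilateral matching. *Journal of Economic Theory* 196, 105292.

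Berge, C. (1989). *Hypergraphs*. North-Holland.

Biró, P. and T. Fleiner (2016). Fractional solutions for capacitated NTU-games, with applications to stable matchings. *Discrete Optimization* 22, 241–254.

Boros, E. and V. Gurvich (1996). Perfect graphs are kernel solvable. *Discrete Mathematics* 159, 35–55.

Boros, E., V. Gurvich and A. Vasin (1997). Stable families of coalitions and normal hypergraphs. *Mathematical Social Sciences* 34, 107–123.

Chen, J., R. Ganian and T. Hamm (2020). Stable matchings with diversity constraints: affirmative action is beyond NP. arXiv:2001.10087.

Chudnovsky, M., G. Cornuéjols, X. Liu, P. Seymour and K. Vušković (2005). Recognizing Berge graphs. *Combinatorica* 25, 143–186.

Chudnovsky, M., N. Robertson, P. Seymour and R. Thomas (2006). The strong perfect graph theorem. *Annals of Mathematics* 164, 51–229.

Csáji, G. (2026). Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.

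Dimopoulos, Y. and A. Torres (1996). Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 209–244.

Gabow, H. N., S. N. Maheshwari and L. J. Osterweil (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 227–231.

Huang, C. (2022). Firm-worker hypergraphs. arXiv:2211.06887.

Huang, C. (2023a). Stable matching: an integer programming approach. *Theoretical Economics* 18, 37–63.

Huang, C. (2023b). Concave many-to-one matching. arXiv:2309.04181.

Kaneko, M. and M. H. Wooders (1982). Cores of partitioning games. *Mathematical Social Sciences* 3, 313–327.

Kelso, A. S. and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

Kominers, S. D. (2010). Matching with preferences over colleagues solves classical matching. *Games and Economic Behavior* 68, 773–780.

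Le Breton, M., G. Owen and S. Weber (1992). Strongly balanced cooperative games. *International Journal of Game Theory* 20, 419–427.

Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* 2, 253–267.

Maffray, F. (1992). Kernels in perfect line-graphs. *Journal of Combinatorial Theory B* 55, 1–8.

Ronn, E. (1990). NP-complete stable matching problems. *Journal of Algorithms* 11, 285–304.

Roth, A. E. and M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.

Schrijver, A. (2003). *Combinatorial Optimization*. Springer.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 23–33.
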